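# Strong Convergence of a Trust Region Method of Conic Model That Accepts Every Better Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Yuan and Yuan proved that, when their conic trust region method for linearly constrained optimization accepts every better point, a subsequence of the reduced gradients tends to zero. For quadratic models this cannot be improved in general. We show that it can be improved for conic models with positive semidefinite matrices that interpolate the previous function value and gradient. If the objective is continuously differentiable and bounded below, and the matrices, horizon vectors and radii are bounded, then the whole sequence of reduced gradients tends to zero. Stationarity of all accumulation points is proved under weaker bounds on the models, with additional convex constraints, and with a radius safeguard at steps that do not interpolate. Examples show that the gradients need not tend to zero if interpolation is replaced by the secant equation, if the radii are unbounded, or if the matrices are allowed to grow, however slowly.

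**Key words.** trust region method, conic model, constrained optimization, simple decrease, global convergence.

**AMS (MOS) subject classification.** 65K05, 90C30

## 1. Introduction

A trust region method accepts a trial step when the ratio of the actual to the predicted reduction exceeds a constant $\mu\ge0$. The choice $\mu=0$ is attractive because a better point is never discarded (for example, see [8], [9], [10] and [11]), but its convergence theory is weaker than that for $\mu>0$. Conic models, introduced by Davidon [5] and developed by Sorensen [13], can match both the function value and the gradient at the previous iterate. We show that this extra information repairs the weakness of $\mu=0$.

We consider the problem

$$\min\ f(x)\tag{1.1}$$
$$\text{s.t.}\quad A^Tx=b,\quad x\in X,\tag{1.2}$$

where $f:R^n\to R$ is continuously differentiable, $A\in R^{n\times m}$ has rank $m<n$, and $X$ is closed and convex. Linear inequality constraints correspond to a polyhedral $X$. Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. A conic model of $f(x_k+Zu)-f(x_k)$ has the form

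$$\psi_k(u)=\frac{g_k^Tu}{1-h_k^Tu}+\frac12\,\frac{u^TB_ku}{(1-h_k^Tu)^2},\tag{1.3}$$

where $g_k=Z^T\nabla f(x_k)$, $B_k$ is symmetric and $h_k$ is the horizon vector. It is used in a trust region $\|u\|\le\Delta_k$. All norms are Euclidean.

Di and Sun [6] studied such a method without constraints, and Sun, Yuan and Yuan [14] treated (1.1)-(1.2) with $X=R^n$. For bounded $\{B_k\}$ and $f$ bounded below, the main theorem of [14] (Theorem 3.2 there) gives

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

That every accumulation point is a Kuhn-Tucker point is obtained only for $\mu>0$ (Theorem 3.3 there).

The same division appears for quadratic models. Under smoothness assumptions on $f$, Powell [10, 11] and Toint [15] obtain (1.4) even when $\|B_k\|$ grows linearly, and complexity bounds for this case are given in [7]. The classical proof of

$$\lim_{k\to\infty}\|g_k\|=0\tag{1.5}$$

uses $\mu>0$, bounded matrices and uniform continuity of the gradient (see [2]). Yuan [16] constructed an example with $\mu=0$ whose iterates cycle near three points, two of them nonstationary. Conn, Scheinberg and Vicente [3] obtain (1.5) with simple decrease for derivative-free methods, in which a criticality step drives the radius to zero. The recent study of Rieussec and Bastin [12] covers $\mu=0$ for radii tied to the gradient norm. For the basic method it still requires $\mu>0$ for (1.5), on account of Yuan's example.

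In this paper we prove (1.5) with $\mu=0$ for the method of [14]. We assume that $f$ is bounded below, that $B_0$ is positive definite, that the conic update is defined at the accepted steps, and that $B_k$, $h_k$ and $\Delta_k$ are bounded (Corollary 3.6). The iterates may be unbounded, the gradient need not be uniformly continuous, and the factors that enlarge and reduce the radius are arbitrary.

This is a special case of Theorem 3.5, which allows convex constraints, inexact steps and certain unbounded models. That theorem also allows steps at which no interpolation takes place, provided that a simple radius safeguard is applied. The bound on the radii is not assumed in [14]. We use it only when $\mu=0$, and (1.5) can fail without it.

Section 2 derives the interpolation relations and describes the algorithm. The convergence theorems are proved in Section 3, and Section 4 contains three examples concerning their hypotheses.

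## 2. Motivation and Description of the Algorithm

Fix $\bar x$ with $A^T\bar x=b$, and put $F(z)=f(\bar x+Zz)$ and $\Omega=\{z\mid \bar x+Zz\in X\}$. Problem (1.1)-(1.2) is then to minimize $F$ on $\Omega$. We use the criticality measure (see [2, Chapter 12])

$$\chi(z)=\max\{-\nabla F(z)^Td\mid z+d\in\Omega,\ \|d\|\le1\},\qquad z\in\Omega.\tag{2.1}$$

It satisfies $0\le\chi(z)\le\|\nabla F(z)\|$, with equality on the right if $X=R^n$. The point $\bar x+Zz$ is *stationary* if $\chi(z)=0$. For polyhedral $X$ this means that it is a Kuhn-Tucker point.

**Lemma 2.1** *For $y,z\in\Omega$ and $\lambda>0$,*

$$-\nabla F(z)^T(y-z)\le\max\{1,\|y-z\|\}\,\chi(z),\tag{2.2}$$

$$\chi(y)\le\lambda\big[(1+\|y-z\|)\chi(z)+\nabla F(z)^T(y-z)\big]+\|\nabla F(y)-\lambda\nabla F(z)\|.\tag{2.3}$$

*In particular, $\chi$ is continuous on $\Omega$.*

**Proof.** By convexity, $(y-z)/\max\{1,\|y-z\|\}$ is admissible in (2.1), which gives (2.2). If $d$ attains $\chi(y)$, then

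$$\chi(y)\le\lambda\big[-\nabla F(z)^T(y+d-z)+\nabla F(z)^T(y-z)\big]+\|\nabla F(y)-\lambda\nabla F(z)\|.$$

Applying (2.2) to $y+d$ gives (2.3). Continuity follows by using (2.3) with $\lambda=1$ in both directions. □

Write $x_k=\bar x+Zz_k$, $f_k=F(z_k)$, $g_k=\nabla F(z_k)$, $\chi_k=\chi(z_k)$ and $\delta_k=\min\{\Delta_k,1\}$. The model (1.3) is

$$\psi_k(u)=g_k^Tw+\tfrac12w^TB_kw,\qquad w=\frac{u}{1-h_k^Tu},\qquad u=\frac{w}{1+h_k^Tw}.\tag{2.4}$$

For a fixed $\kappa\in(0,\frac12]$, the trial step $u_k$ is required to satisfy

$$z_k+u_k\in\Omega,\qquad\|u_k\|\le\Delta_k,\qquad h_k^Tu_k<1,\tag{2.5}$$

$$Pred_k:=-\psi_k(u_k)\ge\kappa\chi_k\min\Big\{\frac{\delta_k}{1+\delta_k\|h_k\|},\ \frac{\chi_k}{\|B_k\|}\Big\},\tag{2.6}$$

where a positive number divided by zero is $+\infty$. This is a Cauchy decrease condition, as in [9] and [14, Lemma 3.1].

Such a step exists whenever $\chi_k>0$. Let $\tau$ be the minimum in (2.6), let $d$ attain $\chi_k$, and take $w=\tau d$. Then $1+h_k^Tw\ge1/(1+\delta_k\|h_k\|)$, so $u=\theta d$ with $0<\theta\le\delta_k$, and (2.5) holds. Moreover $-\psi_k(u)\ge\tau\chi_k-\frac12\tau^2\|B_k\|\ge\frac12\tau\chi_k$. In particular, any minimizer of $\psi_k$ subject to (2.5) satisfies (2.6).

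Put

$$D_k=f_k-f_{k+1},\qquad a_k=-g_k^Tu_k.$$

Suppose that $z_{k+1}=z_k+u_k$ and $D_k>0$. We say that $\psi_{k+1}$ *interpolates* if $B_{k+1}$ is positive semidefinite, $t_k:=1+h_{k+1}^Tu_k>0$, and

$$\psi_{k+1}(-u_k)=D_k,\qquad\nabla\psi_{k+1}(-u_k)=g_k.\tag{2.7}$$

The next lemma puts these conditions of [5] and [13] in the form that we need.

**Lemma 2.2** *Let $t_k>0$ and $v_k=u_k/t_k$. Then (2.7) is equivalent to the two equations*

$$g_{k+1}=t_k(g_k-a_kh_{k+1})+B_{k+1}v_k,\tag{2.8}$$

$$t_ka_k=D_k+\tfrac12v_k^TB_{k+1}v_k.\tag{2.9}$$

*If $\psi_{k+1}$ interpolates, then $a_k>0$ and*

$$\|B_{k+1}v_k\|^2\le2\|B_{k+1}\|\,t_ka_k,\qquad-g_{k+1}^Tu_k\le t_kD_k.\tag{2.10}$$

*If, in addition, $h_{k+1}$ is a multiple of $g_k$, then*

$$h_{k+1}=\frac{1-t_k}{a_k}\,g_k,\qquad g_{k+1}=t_k^2g_k+B_{k+1}v_k.\tag{2.11}$$

**Proof.** Write $B=B_{k+1}$ and $h=h_{k+1}$, and omit the index of $t,u,v,a$. The point $-u$ corresponds to $w=-v$, and

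$$\nabla\psi_{k+1}(-u)=t^{-1}(I-hv^T)(g_{k+1}-Bv).$$

Since $(I-hv^T)^{-1}=I+hu^T$, the gradient condition is equivalent to (2.8). The scalar product of (2.8) with $v$ is $g_{k+1}^Tv=-ta+v^TBv$. Thus, given (2.8), we have $\psi_{k+1}(-u)=ta-\frac12v^TBv$, and the value condition is (2.9).

If $B$ is positive semidefinite, then (2.9) gives $a>0$ and $\|Bv\|^2\le\|B\|v^TBv\le2\|B\|ta$. Also $-g_{k+1}^Tv=D_k-\frac12v^TBv\le D_k$. This proves (2.10). Finally, (2.11) follows from $h^Tu=t-1$ and (2.8). □

The update in Step 5 of Algorithm 2.2 of [14] is of this type, with $\gamma_k=1/t_k$. It computes

$$\varrho_k=\big(D_k^2+a_k\,g_{k+1}^Tu_k\big)^{1/2},\qquad t_k=\frac{D_k+\varrho_k}{a_k},\qquad h_{k+1}=\frac{1-t_k}{a_k}\,g_k,\tag{2.12}$$

and imposes $B_{k+1}v_k=r_k:=g_{k+1}-t_k^2g_k$ by the BFGS or DFP formula. Suppose that $B_k$ is positive definite, so that $a_k>0$ by (2.4)-(2.6), and that $\varrho_k$ is real and positive. Then

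$$v_k^Tr_k=\frac{\varrho_k^2-D_k^2}{D_k+\varrho_k}+D_k+\varrho_k=2\varrho_k>0.$$

Hence $B_{k+1}$ is positive definite, (2.8)-(2.9) hold, and $\psi_{k+1}$ interpolates.

Lemma 2.2 motivates our analysis. With $\mu=0$, a method may move from an almost stationary point to a point of almost the same value where the gradient is large. By (2.8) and (2.10), no bounded interpolating model fits such a move, if the step is bounded.

The number $\varrho_k$ need not be real, so we also allow steps without interpolation. At those steps an optional safeguard reduces the radius when the criticality measure jumps.

**Algorithm 2.3** *(Conic Trust Region Algorithm with Resets)*

*Step 0.* Choose $z_0\in\Omega$, $\Delta_0>0$, a symmetric $B_0$ and a vector $h_0$. Choose $0\le\mu<\eta<1$, $0<\xi_0<\xi_1<1<\xi_2$, a finite $H\ge\|h_0\|$, and $\Lambda\in(0,\infty]$. Set $k=0$.

*Step 1.* If $\chi_k=0$, stop.

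*Step 2.* Find $u_k$ satisfying (2.5)-(2.6).

*Step 3.* Compute $\rho_k=(f_k-F(z_k+u_k))/Pred_k$. If $\rho_k>\mu$, the iteration is *accepted* and $z_{k+1}=z_k+u_k$. Otherwise it is *rejected* and $z_{k+1}=z_k$.

*Step 4.* If $\rho_k\ge\eta$, the iteration is *successful*; choose $\Delta_{k+1}\in[\Delta_k,\xi_2\Delta_k]$. Otherwise choose $\Delta_{k+1}\in[\xi_0\|u_k\|,\xi_1\Delta_k]$.

*Step 5.* Use one of the following options.

- (a) (Rejected iterations only.) Keep $B_{k+1}=B_k$ and $h_{k+1}=h_k$.
- (b) (Accepted iterations only.) Choose an interpolating model in which $h_{k+1}$ is a multiple of $g_k$ or $\|h_{k+1}\|\le H$.
- (c) (*Reset.*) Choose any symmetric $B_{k+1}$ and any $h_{k+1}$ with $\|h_{k+1}\|\le H$, and set
$$\Delta_{k+1}:=\min\{\Delta_{k+1},\ \Lambda\chi_k/\chi_{k+1}\}.\tag{2.13}$$

*Step 6.* Increase $k$ by one and return to Step 1.

The algorithm of [14] uses only (a) and (b). Its update formulas are undefined at rejected steps, and we take the model to be unchanged there. At the other extreme, $\Lambda=\infty$ and a reset at every iteration give the method with arbitrary matrices and bounded horizon vectors.

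## 3. Global Convergence

Except in the two corollaries, which state their own hypotheses, we assume the following throughout this section.

**(A1)** $f$ is continuously differentiable, Algorithm 2.3 does not stop, and the nonincreasing sequence $\{f_k\}$ has a finite limit $f_*$.

**(A2)** For every $\varepsilon>0$ there is $M>0$ such that $\|B_k\|\le M$ and $\delta_k\|h_k\|\le M$ whenever $\chi_k\ge\varepsilon$.

If $\{B_k\}$ is bounded, then (A2) holds when $\{h_k\}$ is bounded. It also holds when $\Delta_k\|h_k\|<1$, which says that the trust region does not meet the horizon, and which is implicit in [14, Lemma 2.1]. Note that (A2) places no restriction on the models along subsequences with $\chi_k\to0$.

**Lemma 3.1** *For every $\varepsilon>0$ there is $c>0$ such that*

$$Pred_k\ge c\,\delta_k\quad\text{whenever }\chi_k\ge\varepsilon.\tag{3.1}$$

*If $f_k-f_*<\eta c$ and $\chi_i\ge\varepsilon$ for $k\le i<l$, then*

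$$(1-\xi_1)\sum_{i=k}^{l}\Delta_i\le\Delta_k+\frac{\xi_2}{\eta c}(f_k-f_*).\tag{3.2}$$

**Proof.** By (2.6) and (A2), inequality (3.1) holds with $c=\kappa\varepsilon\min\{1/(1+M),\varepsilon/M\}$. If an iteration $i\in[k,l)$ is successful, then $\eta c\delta_i\le D_i<\eta c$, so $\Delta_i=\delta_i\le D_i/(\eta c)$. Therefore

$$\Delta_{i+1}\le\xi_1\Delta_i+\xi_2D_i/(\eta c)$$

for every $i\in[k,l)$, successful or not. Summation gives (3.2). □

We first extend (1.4) to the present setting. The outline is the classical one, also used in [14]. However, (A2) does not by itself make the model accurate on a small trust region, and this accuracy has to be deduced from interpolation.

**Theorem 3.2** *Under (A1) and (A2), $\liminf_{k\to\infty}\chi_k=0$.*

**Proof.** Suppose that $\chi_k\ge\varepsilon>0$ for all $k$. By (3.2), $\sum\Delta_k<\infty$. Hence $z_k\to z_*$, $\chi_k\to\chi(z_*)\ge\varepsilon$ and $g_k\to\nabla F(z_*)\ne0$. For large $k$,

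$$\|B_k\|\le M,\qquad\Delta_k\|h_k\|\le M,\qquad Pred_k\ge c\Delta_k.\tag{3.3}$$

Along any subsequence on which $\Delta_k\|h_k\|\to0$, formula (2.4) gives

$$Pred_k=a_k+o(\Delta_k).\tag{3.4}$$

We claim that, for the whole sequence,

$$\Delta_k\|h_k\|\to0.\tag{3.5}$$

Let $J$ be the set of iterations $j$ that use option (b) with $\|h_{j+1}\|>H$. For these, (2.11) holds. If $J$ is finite, then $\{h_k\}$ is bounded and (3.5) is clear. So let $J$ be infinite, and put $S=\{k\mid\|h_k\|>H\}$.

For $k\in S$, let $j=j(k)$ be the largest element of $J$ below $k$. All iterations strictly between $j$ and $k$ use option (a). Hence

$$(g_k,B_k,h_k)=(g_{j+1},B_{j+1},h_{j+1}),\qquad\Delta_k\le\xi_2\Delta_j,$$

and $j(k)\to\infty$.

First, for large $j\in J$, multiply the first inequality of (2.10) by $\|B_{j+1}v_j\|\le M\Delta_j/t_j$. This gives

$$\|B_{j+1}v_j\|^3\le2M^2a_j\Delta_j\to0.$$

By (2.11), $(t_j^2-1)g_j\to0$. Thus $t_j\to1$ along $J$.

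Next we show that, for some $c'>0$,

$$a_k\ge c'\Delta_k\quad\text{for all large }k.\tag{3.6}$$

For $k\notin S$ this follows from (3.3) and (3.4). For $k\in S$, put $j=j(k)$, $w=u_k/(1-h_k^Tu_k)$ and

$$\pi=-g_k^Tw=Pred_k+\tfrac12w^TB_kw.$$

Since $B_k$ is positive semidefinite, $\pi\ge c\Delta_k$, and (2.9) gives

$$|v_j^TB_kw|\le\tfrac12v_j^TB_kv_j+\tfrac12w^TB_kw\le t_ja_j+\pi.$$

The second equation of (2.11) now yields $t_j^2|g_j^Tw|\le2\pi+t_ja_j$. By the first equation,

$$|h_k^Tw|\le\frac{2\pi\|h_k\|}{t_j^2\|g_j\|}+\frac{|1-t_j|}{t_j}.$$

Using (3.3), we conclude that

$$0<\frac1{a_k}=\frac{1+h_k^Tw}{\pi}\le\frac{1+|1-t_j|/t_j}{c\Delta_k}+\frac{2M}{t_j^2\|g_j\|\Delta_k},$$

which proves (3.6).

For large $k\in S$, apply (3.6) at $j=j(k)$ to obtain

$$\Delta_k\|h_k\|\le\xi_2\Delta_j\,\frac{|1-t_j|\,\|g_j\|}{a_j}\le\frac{\xi_2}{c'}\,|1-t_j|\,\|g_j\|\to0.$$

Outside $S$ we have $\Delta_k\|h_k\|\le H\Delta_k$. This proves (3.5).

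Continuity of $\nabla F$ at $z_*$ gives $f_k-F(z_k+u_k)=a_k+o(\Delta_k)$. By (3.3)-(3.5), $\rho_k\to1$. The safeguard (2.13) is eventually inactive, because $\chi_k/\chi_{k+1}\to1$ and $\Delta_k\to0$. Hence the positive radii are eventually nondecreasing, which contradicts $\Delta_k\to0$. □

To treat accumulation points and convergence of the whole sequence together, we name two further conditions.

**(U)** $\nabla F$ is uniformly continuous on $\Omega$.

**(I)** $\{B_k\}$ and $\{h_k\}$ are bounded, and only finitely many accepted iterations use a reset.

Call an infinite set $K$ of indices *bad* if $\inf_{k\in K}\chi_k>0$ and at least one of the following holds: $\{z_k\}_{k\in K}$ is bounded, (U) holds, or (I) holds. Our aim is to show that there is no bad set.

**Lemma 3.3** *If $K$ is bad, then $\inf_{k\in K}\Delta_k>0$ and $\inf_{k\in K}Pred_k>0$, and $K$ contains only finitely many successful iterations.*

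**Proof.** The last two assertions follow from the first, by (3.1) and $D_k\to0$. If the first is false, we may assume that $\Delta_k\to0$ and $\chi_k\ge2\varepsilon>0$ along $K$. By Theorem 3.2, for each $k\in K$ there is a first index $l=l(k)>k$ with $\chi_l<\varepsilon$. By (3.2),

$$\|z_k-z_l\|\le L_k:=\sum_{i=k}^l\Delta_i\to0\qquad(k\in K).$$

Suppose that $\{z_k\}_{k\in K}$ is bounded or that (U) holds. Then the oscillation of $\nabla F$ on the segment $[z_k,z_l]$ tends to zero. Hence $g_k-g_l\to0$ and $g_l^T(z_k-z_l)=f_k-f_l+o(1)\to0$. Inequality (2.3) with $y=z_k$, $z=z_l$ and $\lambda=1$ gives $2\varepsilon\le\varepsilon+o(1)$, a contradiction.

Suppose that (I) holds, and let $M$ bound all $\|B_i\|$ and $\|h_i\|$. For large $k\in K$, each accepted iteration $i\in[k,l)$ uses option (b), with $\Delta_i\le1$ and $|t_i-1|\le M\Delta_i\le\frac12$. Apply (2.3) with $y=z_i$, $z=z_{i+1}$ and $\lambda=1/t_i$. By (2.8) and (2.10),

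$$t_i\chi_i\le(1+\Delta_i)\chi_{i+1}+t_iD_i+Mt_ia_i+M\|v_i\|.$$

Here $\|v_i\|\le2\Delta_i$, and $t_ia_i\le D_i+2M\Delta_i^2$ by (2.9). So, with a constant $C$ depending only on $M$,

$$\chi_i\le(1+C\Delta_i)\chi_{i+1}+C(D_i+\Delta_i).$$

This also holds at rejected iterations, where $\chi_i=\chi_{i+1}$. Iterating from $l$ back to $k$ gives

$$2\varepsilon\le\chi_k\le e^{CL_k}\big(\varepsilon+C(f_k-f_*+L_k)\big)\to\varepsilon,$$

again a contradiction. □

For $\mu=0$ we use the following condition on the radii.

**(R)** $\bar\Delta:=\sup_k\Delta_k<\infty$. Moreover, either $\Lambda<\infty$ or only finitely many accepted iterations use a reset.

The next lemma is the key step. It shows that a bad set can be shifted backwards.

**Lemma 3.4** *Assume (R). If $K$ is bad, then so is $K-1=\{k\ge0\mid k+1\in K\}$.*

**Proof.** Since $\|z_{k+1}-z_k\|\le\bar\Delta$, boundedness of the iterates passes from $K$ to $K-1$. It remains to exclude that $\chi_k\to0$ along an infinite subset of $K-1$.

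On such a subset, Lemma 3.3 gives $\chi_{k+1}\ge\varepsilon$ and $\Delta_{k+1}\ge\delta$ for some $\varepsilon>0$ and $\delta\in(0,1]$. For large $k$ in the subset, iteration $k$ is accepted, because $\chi_k\ne\chi_{k+1}$. If $\Lambda<\infty$, a reset at $k$ would imply $\delta\le\Lambda\chi_k/\varepsilon$, which fails for large $k$. So, under either alternative in (R), iteration $k$ eventually uses option (b).

By (A2),

$$\|B_{k+1}\|\le M,\qquad\|h_{k+1}\|\le M/\delta,\qquad t_k\le1+M\bar\Delta/\delta.$$

Hence $E_k:=t_k(1+\|u_k\|)\chi_k\to0$, and $0<t_ka_k\le E_k$ by (2.2). Apply (2.3) with $y=z_{k+1}$, $z=z_k$ and $\lambda=t_k$. By (2.8) and (2.10),

$$\chi_{k+1}\le E_k+t_ka_k\|h_{k+1}\|+\|B_{k+1}v_k\|\le(1+M/\delta)E_k+(2ME_k)^{1/2}\to0.$$

This contradicts $\chi_{k+1}\ge\varepsilon$. □

We can now prove the main result.

**Theorem 3.5** *Assume (A1) and (A2). If $\mu=0$, assume also (R). Then every accumulation point of $\{x_k\}$ is a stationary point of (1.1)-(1.2). If, in addition, $\{x_k\}$ is bounded, or (U) holds, or (I) holds, then*

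$$\lim_{k\to\infty}\chi_k=0.$$

**Proof.** Since $\chi$ is continuous, the failure of either assertion gives a bad set $K$.

Let $\mu>0$. For $k\in K$, let $k'$ be the first accepted iteration with $k'\ge k$. It exists by Theorem 3.2, and $z_{k'}=z_k$. Thus the indices $k'$ form a bad set. By Lemma 3.3, $D_{k'}\ge\mu\,Pred_{k'}$ is bounded away from zero, which contradicts $D_k\to0$.

Let $\mu=0$, and fix an integer $N\ge1$. By Lemma 3.4, the sets $K-1,\dots,K-N$ are all bad. By Lemma 3.3, for all large $k\in K$ none of the iterations $k-1,\dots,k-N$ is successful. Therefore

$$\Delta_k\le\xi_1^N\Delta_{k-N}\le\xi_1^N\bar\Delta.$$

As $N$ is arbitrary, $\inf_{k\in K}\Delta_k=0$. This contradicts Lemma 3.3. □

For the original method, the theorem takes the following form.

**Corollary 3.6** *Let $X=R^n$, and let $f$ be continuously differentiable and bounded below on the feasible set. Consider an infinite run of Algorithm 2.2 of [14] from a feasible point, with $\mu=0$ and $B_0$ positive definite. Suppose that $\varrho_k$ is real and positive at every accepted step, and that $\{B_k\}$ and $\{\Delta_k\}$ are bounded.*

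*(i) If $\{h_k\}$ is bounded, then $\lim_{k\to\infty}\|Z^T\nabla f(x_k)\|=0$.*

*(ii) If $\{\Delta_k\|h_k\|\}$ is bounded, then every accumulation point of $\{x_k\}$ is a Kuhn-Tucker point.*

**Proof.** By Section 2, this is a run of Algorithm 2.3 without resets. Conditions (A1), (A2) and (R) hold, and in case (i) so does (I). □

The radii are bounded if they are capped. They are also bounded if the feasible level set is bounded and $\Delta_{k+1}\le\max\{\Delta_k,\xi_2\|u_k\|\}$ at successful iterations. With resets, the algorithm itself can enforce all the conditions on the models and radii.

**Corollary 3.7** *Fix a finite $M\ge\|B_0\|$ and a finite $\Lambda\ge\Delta_0$. In Algorithm 2.3, always choose $\Delta_{k+1}\le\Lambda$ and $\|B_{k+1}\|\le M$, and use option (b) only if $\Delta_{k+1}\|h_{k+1}\|<1$. Then, for every continuously differentiable $f$ and every $\mu\in[0,\eta)$, the algorithm either stops at a stationary point or has only stationary accumulation points.*

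**Proof.** These choices are always possible, since a reset is always allowed. They imply (A2) and (R). If an infinite run has an accumulation point, then the monotone sequence $\{f_k\}$ has a finite limit, so (A1) holds. □

Taking $H=0$ and resetting at every iteration, we see that a radius cap and the safeguard (2.13) also exclude nonstationary accumulation points for arbitrary bounded quadratic models. In the setting of Corollary 3.7, the safeguard is inactive whenever $\chi_{k+1}\le\chi_k$.

## 4. Examples of Non-convergence

In the examples $\Omega$ is the whole space, so $\chi_k=\|g_k\|$, and every step minimizes the model exactly. As in [1] and [4], we prescribe the iterates, values and gradients first, and then construct $F$.

The first example shows that interpolation cannot be replaced by the ordinary secant equation. The idea of cycling between stationary and nonstationary points of equal value is Yuan's [16]. Here the matrices are generated by the BFGS formula.

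**Example 4.1** *Let $\mu=0$ and $\Lambda=\infty$, and let $\eta,\xi_0,\xi_1,\xi_2$ be arbitrary. There are a coercive $F:R\to R$ with Lipschitz derivative and a run with the following properties. We have $h_k=0$, every $B_{k+1}>0$ is the ordinary BFGS update of $B_k$, the sequences $\{B_k\}$, $\{\Delta_k\}$ and $\{z_k\}$ are bounded, and $\{z_k\}$ has a nonstationary accumulation point.*

**Proof.** Choose an integer $N\ge2$ with $\xi_2^N\xi_1^2\ge1$. For $j\ge-1$, put $d_j=2^{-j}/(2N+6)$ and $p_j=(N+3)d_j^2\in(0,1)$. Cycle $j\ge0$ visits $y_{j,0},\dots,y_{j,N},p_j$ in this order, where $y_{0,0}=-2$ and

$$y_{j,i}=y_{j,0}+i\,d_j,\qquad\alpha_{j,i}=\frac{2^{-i}d_j}{p_{j-1}-y_{j,1}}\quad(0\le i<N),$$

$$\alpha_{j,N}=\alpha_{j,N-1}\,\frac{p_j-y_{j,N}}{p_j-y_{j,N-1}},\qquad y_{j+1,0}=y_{j,N}+\frac{\alpha_{j,N}(p_j-y_{j,N})}{1+\alpha_{j,N}},$$

the formula for $y_{j,i}$ being used for $i=N$ as well.

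Since $\sum_{j\ge0}(N+3)d_j=1$, induction gives $y_{j,i}\in[-2,-1]$ together with

$$0<\alpha_{j,i}\le d_j,\qquad 2^{-N}d_j/9\le y_{j+1,0}-y_{j,N}\le3d_j.$$

Indeed, all differences of the form $p-y$ above lie in $[1,3]$. Prescribe

$$F(y_{j,i})=(2N+4-i)d_j^2,\qquad F'(y_{j,i})=-\alpha_{j,i},\qquad F(z)=z\quad(z\ge0).$$

Between neighbouring points $y$, use cubic Hermite interpolation. On an interval starting at $y_{j,i}$, the length is at least $2^{-N}d_j/9$, the end values are $O(d_j^2)$ and the end slopes are $O(d_j)$. So the second derivatives are uniformly bounded, and $F$ and $F'$ tend to zero at $y_\infty=\lim_jy_{j,0}$. Use one more Hermite cubic on $[y_\infty,0]$, and the tangent line to the left of $-2$. Then $F$ is coercive and $F'$ is Lipschitz.

In one variable, the BFGS update is $B_{k+1}=(g_{k+1}-g_k)/u_k$. Along the prescribed sequence these numbers are positive, and they are bounded by the Lipschitz constant. The formulas above say exactly that the secant of $F'$ through two successive points vanishes at the next one. So, with $B_0=\alpha_{0,0}/d_0$, every step equals $-g_k/B_k$.

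The values decrease strictly, so all steps are accepted. The $N$ steps from $y_{j,0}$ to $y_{j,N}$ are successful, since each has actual reduction $d_j^2$ and predicted reduction at most $d_j^2/2$.

Let $\Delta_0=3/\xi_1^2$. Take $\Delta_{k+1}=\min\{\xi_2\Delta_k,\Delta_0\}$ after a successful iteration, and $\Delta_{k+1}=\xi_1\Delta_k$ otherwise. The radius equals $\Delta_0$ at every $y_{j,N}$ and is never below 3, so all steps lie in the trust region. Finally, $p_j\to0$ and $F'(0)=1$. □

In the remaining examples the points $z_k$ are at mutual distance at least 1, and $\{f_k\}$ and $\{g_k\}$ are bounded. Let $\omega$ be a $C^\infty$ function that equals 1 near the origin and vanishes outside the ball of radius $1/3$. Then

$$F(z)=\sum_k\omega(z-z_k)\big(f_k+g_k^T(z-z_k)\big)\tag{4.1}$$

has the prescribed values and gradients, and $F$ and each of its derivatives are bounded. These examples have no accumulation points. They concern the conclusion (1.5).

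**Example 4.2** *Let $\xi_1=\frac14$ and $\xi_2=2$. There is a run in one variable that satisfies (U), $\Delta_k|h_k|\le\frac12$, and all hypotheses of Corollary 3.6(i) except the bound on the radii, for which $\limsup|g_k|=1$.*

**Proof.** We maintain $gu<0$, $\Delta=|u|$ and $a/3\le Pred\le2a/3$, where $u$ minimizes the current model and $a=|gu|$. Initially $z=0$, $g=1$, $B=\frac14$, $h=0$ and $u=-4$. A subscript $+$ denotes the next iteration. We use two kinds of step.

*Step $T$.* Prescribe $D=5a/6$ and $g_+=2g/3$. Then (2.12) gives $\varrho=a/6$, $t=1$ and

$$h_+=0,\qquad B_+=\tfrac13|g/u|,\qquad u_+=2u,\qquad Pred_+=\tfrac12a_+.$$

Here $\rho\ge5/4$, so doubling the radius is allowed.

*Step $V(t)$, where $0<t<3$.* Prescribe $D=t(3-t)a/6$ and $g_+=-t^3g/3$. Then $\varrho=t(3+t)a/6$, formula (2.12) returns this $t$, and

$$h_+=\frac{t-1}{u},\qquad B_+=t^3\Big(1+\frac t3\Big)\Big|\frac gu\Big|.$$

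The new model is minimized at $w=-u/(3+t)$. Hence $u_+=-u/4$ and $Pred_+=2a_+/(3+t)$. Here $0<\rho\le t(3-t)/2$. For $t$ near 0 or 3 the step is therefore accepted but not successful, and dividing the radius by 4 is allowed.

Run through cycles indexed by $N=N_0,N_0+2,\dots$, with $N_0$ odd and large. Cycle $N$ consists of one step $V(\tau)$, then $2N+2$ steps $T$, then $N$ steps $V(\theta)$, where

$$\theta=3-2^{-N},\qquad\frac{\tau^3}{3}\Big(\frac49\Big)^{N+1}\Big(\frac{\theta^3}{3}\Big)^N=1.$$

Since $\theta^3\ge24$, we have $\tau^3\le\frac{27}4(9/32)^N$. Each cycle begins and ends with $g=1$ and $u=-4$. Throughout, $|g|\le1$ and $|u|\ge1$, so $B\le54$, $|h|\le2$ and $\Delta|h|\le\frac12$.

We next bound the decrease in cycle $N$. The first step contributes at most $2\tau$. Each step $V(\theta)$ at least doubles $a$, and the final value of $a$ is 4. So these steps start with $a\le4\cdot2^{-N}$ and contribute at most $2\cdot2^{-N}$. The steps $T$ satisfy $D=\frac52(a_+-a)$ and contribute at most $10\cdot2^{-N}$. These bounds are summable, so $\{f_k\}$ is bounded.

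The iterates are integers, and it remains to show that they are distinct. Let cycle $N$ start at $P$. Assume inductively that every iterate so far is at most $P+4^N$, and is either at most $P-16$ or congruent to $P$ modulo 16.

The next iterates are $P-5+2^i$ for $0\le i\le2N+2$. They are new because $2^i\not\equiv5\pmod{16}$, and the last of them, $Y=P-5+4^{N+1}$, exceeds all earlier iterates. The remaining $N$ steps alternate in sign and have lengths $4^{N+1},\dots,4^2$. They give distinct points of $(Y,Y+4^{N+1}]$ that are congruent to $Y$ modulo 16. Thus the inductive assumption holds for the next cycle, and (4.1) completes the construction. □

The last example shows that (A2) cannot be replaced in Theorem 3.5 by a growth condition such as those of [10] and [15]. Its matrices are admissible in option (b), but are not claimed to be BFGS or DFP updates.

**Example 4.3** *Let $\{M_k\}$ be nondecreasing, with $1\le M_k\to\infty$. For any $\mu\in[0,\eta)$ there is a run in two variables that satisfies (A1) and (U), has constant radii and $h_k=0$, and interpolates at every step, such that $\|B_k\|=O(M_k)$ and $\limsup\|g_k\|\ge1$.*

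**Proof.** Let $\varphi=(1+\sqrt5)/2$. Form a sequence $q_0,q_1,\dots$ from cycles $j=1,2,\dots$, where cycle $j$ consists of one term $-1$, then $N_j$ terms $-1/\varphi$, then $N_j$ terms $\varphi$. Starting from $c_0=e_0=1$ and $\sigma_{-1}=0$, define

$$c_{k+1}=q_kc_k,\qquad e_{k+1}=\frac{e_k}{q_k-1},\qquad\sigma_k=\sigma_{k-1}-e_k,$$

$$u_k=(1,\sigma_k)^T,\qquad g_k=c_k(-\sigma_{k-1},1)^T,\qquad y_k=g_{k+1}-g_k.$$

Then $a_k=c_ke_k>0$, $g_{k+1}^Tu_k=0$, $y_k^Tu_k=a_k$ and

$$y_k^Tu_{k+1}=-a_{k+1}+c_k(e_k+e_{k+1})=0.$$

Consequently

$$B_{k+1}=\frac{y_ky_k^T}{a_k}+\frac{g_{k+1}g_{k+1}^T}{a_{k+1}}$$

is positive definite, with $B_{k+1}u_k=y_k$ and $B_{k+1}u_{k+1}=-g_{k+1}$. Take any positive definite $B_0$ with $B_0u_0=-g_0$, and prescribe $z_0=0$, $z_{k+1}=z_k+u_k$ and $D_k=a_k/2$. Then $\rho_k=1$, and (2.8)-(2.9) hold with $t_k=1$ and $h_{k+1}=0$.

The three kinds of term multiply $(|c_k|,|e_k|)$ by $(1,\frac12)$, $(\varphi^{-1},\varphi^{-1})$ and $(\varphi,\varphi)$, respectively. So cycle $j$ starts with $|c_k|=1$ and $|e_k|=2^{1-j}$. Within the cycle, $|c_k|\le1$ and $c_k^2/a_k\le2^j$, and the sums of $|e_k|$ and of $a_k$ are $O(2^{-j})$, uniformly in $N_j$.

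Hence $\sigma_k$, $g_k$ and $f_k$ are bounded, and $\|B_{k+1}\|\le C2^j$ in cycle $j$, with $C$ independent of the cycle lengths. Choose $N_j$ so large that $M_k\ge2^{j+1}$ from the start of cycle $j+1$ on. Then $\|B_k\|=O(M_k)$.

Take $\Delta_k=\sup_i\|u_i\|$. The first coordinate of $z_k$ is $k$, so (4.1) applies. At the start of every cycle, $\|g_k\|\ge1$. □

## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010) 2833-2852.

[2] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, (SIAM, Philadelphia, 2000).

[3] A.R. Conn, K. Scheinberg and L.N. Vicente, Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points, *SIAM J. Optim.* 20 (2009) 387-415.

[4] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002) 693-701.

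[5] W.C. Davidon, Conic approximations and collinear scalings for optimizers, *SIAM J. Numer. Anal.* 17 (1980) 268-281.

[6] S. Di and W. Sun, A trust region method for conic model to solve unconstrained optimization, *Optim. Methods Softw.* 6 (1996) 237-263.

[7] Y. Diouane, M.L. Habiboullah and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, Cahier du GERAD G-2024-43, 2024.

[8] F. Hamad and O. Hinder, A simple and practical adaptive trust-region method, arXiv:2412.02079.

[9] M.J.D. Powell, Convergence properties of a class of minimization algorithms, in *Nonlinear Programming 2*, O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds., (Academic Press, New York, 1975).

[10] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Prog.* 29 (1984) 297-303.

[11] M.J.D. Powell, On the convergence of a wide range of trust region methods for unconstrained optimization, *IMA J. Numer. Anal.* 30 (2010) 289-301.

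[12] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[13] D.C. Sorensen, The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization, *SIAM J. Numer. Anal.* 17 (1980) 84-114.

[14] W. Sun, J. Yuan and Y. Yuan, Trust region method of conic model for linearly constrained optimization, Report ICM-96-003, 1996. Published as: Conic trust region method for linearly constrained optimization, *J. Comput. Math.* 21 (2003). Numbered statements are cited from the report.

[15] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, *IMA J. Numer. Anal.* 8 (1988) 231-252.

[16] Y. Yuan, An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, Y. Yuan, ed., (Kluwer, Dordrecht, 1998).
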